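# Byzantine Tolerant SGD without an Honest Majority: Minimax Error with Polylogarithmically Many Vectors per Worker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker that trusts its own data can learn in the presence of any number of Byzantine peers. However, the known methods that provably pool the honest data under a Byzantine majority collect the vectors of all $N$ workers at one machine, while the methods with balanced communication need an honest majority. In this work, two serverless stochastic gradient descent (SGD) algorithms with neither limitation are proposed. For smooth strongly convex risks in dimension $d$ and any fixed honest fraction $\alpha\le 1/2$, every honest worker attains the minimax excess risk up to a constant factor. Over the entire run, no honest worker sends or reads more than $d+N$ bits times a polylogarithmic factor. For $N\le d$, this is optimal up to that factor. The algorithms use private links and a public random seed, but no broadcast channel or computational assumption. The second algorithm does not need to know the number of attackers.

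## I. Introduction

Large models are increasingly trained by many devices, each with little data and limited bandwidth. Collaboration is worthwhile only if a device can benefit from the data of its peers without downloading a model-sized vector from each of them. In an open network, moreover, most of those peers may be Byzantine.

Jin, He and Dai [1] proposed two serverless SGD algorithms for an arbitrary number of Byzantine workers, in which every worker screens the shared models against its own. Their convergence theorems leave two problems open. First, they do not establish a gain over training alone (see Section VI). Second, every update downloads $N-1$ models. Semi-verified estimation [2]–[4] addresses the first problem, but a trusted machine must read all $N$ gradients. Other methods [5]–[7] address the second, but require an honest majority.

In this work, both problems are solved together. Suppose that $h=\alpha N$ workers are honest and each sees about $n$ samples. Let the risk be $\lambda$-strongly convex, and let the gradient covariance have trace at most $\sigma^2$ and operator norm at most $\nu^2$. Then every honest worker reaches excess risk

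$$O\!\left(\frac1{\lambda n}\min\left\{\sigma^2,\ \frac1{\alpha^2}\Big(\frac{\sigma^2}{h}+\nu^2\Big)\right\}\right).$$

For fixed $\alpha\le1/2$, no algorithm does better, even with unlimited communication. For $N\le d$, the busiest honest worker exchanges the equivalent of only polylogarithmically many vectors in total.

The main idea is to run a spectral filter on a gradient matrix that nobody downloads. The filter needs only a few matrix–vector products, but all of them must refer to the same matrix, including its Byzantine rows. Without an honest majority, this cannot be enforced by voting. Instead, each row is deposited with random witnesses, one honest witness being sufficient. Disputes between rows and witnesses are then used to locate a group of workers in which every accepted row has such a witness.

Sections II and III give the preliminaries and the model. Section IV presents the algorithms, their convergence and the lower bounds. Section V constructs the aggregation protocol on which they rely. Related works are discussed in Section VI, and Section VII concludes.

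## II. Preliminaries and Notations

Let $F(w)=\mathbb E f(w,\xi)$ be the risk on $\mathbb R^d$, let $w^*$ be its minimizer, and let $\Delta(w)=F(w)-F(w^*)$. The letter $C$ denotes absolute constants that may change from line to line.

**Assumption 1.** Each $f(\cdot,\xi)$ is convex with $L$-Lipschitz gradient, $F$ is $\lambda$-strongly convex, and $\|w^*\|\le D$. For every $w$, the covariance of $\nabla f(w,\xi)$ has trace at most $\sigma^2$ and operator norm at most $\nu^2$, where $0<\nu^2\le\sigma^2\le d\nu^2$. These parameters are known.

Since $\|w-w^*\|^2\le2\Delta(w)/\lambda$, bounds on $\Delta$ also control the distances studied in [1]. Put

$$\kappa=L/\lambda,\qquad \Lambda=\log_2\big(2Nnd\kappa(\sigma+LD)/\nu\big).$$

The notation $\tilde O(\cdot)$ hides a factor $(2\Lambda/\alpha)^{C}$. A probability is *negligible* if it is at most $2^{-C\Lambda}$, where $C$ can be made as large as needed by adjusting the constants of the algorithm. A union of $2^{O(\Lambda)}$ negligible events is negligible.

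**Lemma 1** (Stich [8]). *Let $\Psi=\mathbb E\psi(\cdot,\xi)$ be $\lambda$-strongly convex with minimizer $u^*$, and let each $\psi(\cdot,\xi)$ be convex with $L$-Lipschitz gradient. Put $\Delta_\Psi=\Psi-\Psi(u^*)$ and $\varsigma^2=\mathbb E\|\nabla\psi(u^*,\xi)\|^2$. With step sizes and averaging weights depending only on $\lambda,L,b$, the output $\bar u$ of $b$ SGD steps from $u_0$ satisfies*

$$\mathbb E\Delta_\Psi(\bar u)\le C\kappa e^{-b/(C\kappa)}\Delta_\Psi(u_0)+\frac{C\varsigma^2}{\lambda b}.$$

Pad integer vectors with zeros to length $2^m$, where $m=\lceil\log_2 2d\rceil$. Let $\tilde x$ be the multilinear polynomial whose values on $\{0,1\}^m$ are the entries of $x$. A *key* is a uniform point $\rho\in\{1,\dots,Q\}^m$, where $Q=\lceil2^{C\Lambda}\rceil$. The *tag* of $x$ at $\rho$ is $\tilde x(\rho)=\langle x,\chi_\rho\rangle$, where $\chi_\rho$ is an integer vector with $\tilde O(1)$-bit entries. Two distinct vectors have the same tag at a fresh key with probability at most $m/Q$.

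**Lemma 2** (sum-check [9], [10]). *Let $x,v$ be integer vectors with $\tilde O(1)$-bit entries. A verifier knows $v$, a key $\rho$ and the tag $\tilde x(\rho)$. There is a polynomial-time interactive test of a claimed value of $\langle x,v\rangle$ that uses $\tilde O(1)$ bits. An honest prover holding $x$ and $v$ always passes. A prover with no prior information on $\rho$ passes with a false value with probability at most $2m/Q$.*

This is the sum-check protocol for $\tilde x\tilde v$, with the coordinates of $\rho$ as challenges.

## III. Problem Formulation

As in [1], $N$ fully connected workers have independent rate 1 Poisson clocks. At each tick, a worker draws a fresh independent sample $\xi$ from the common distribution. Training ends at time $n$. Messages between honest workers arrive on time, and their exchange is treated as instantaneous relative to the ticks. The workers share a timetable, so nobody waits for a particular peer. Missing or malformed messages are read as zeros, and unscheduled messages are not read.

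The set $\mathcal B$ of Byzantine workers is fixed in advance, and $\mathcal H$ is its complement. For a bound $p\le N-1$ on $|\mathcal B|$, write $h=N-p$ and $\alpha=h/N$. The Byzantine workers collude, have unlimited computing power, and may tell different things to different peers. They know the data distribution, every sample drawn so far and every honest model. They do not know future samples or coins.

Two resources that are not used in [1] are assumed. Links between honest workers are private as well as authenticated, which is needed only to hide unused keys and their tags. There is also a public random seed, independent of $\mathcal B$, which is needed only to choose coordinators.

The *load* of a worker is the total number of bits that it sends and reads. Messages are self-delimiting, and their lengths include the sender's name and the time slot. The goal is to make both the excess risk and the load small for every honest worker.

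## IV. Proposed Algorithms

Both algorithms run several sessions in parallel, each directed by a worker called its *coordinator*. Most coordinators may be Byzantine. The following proposition, proved in Section V, describes what an honest one can do.

**Proposition 1.** *Let $|\mathcal B|\le p$. An honest coordinator can carry out each of the following tasks with load $\tilde O(d+N)$ on every honest worker and negligible failure probability. The computation is polynomial for fixed $\alpha$.*

*(a) It delivers a vector in $\mathbb Z^d$ with $\tilde O(1)$-bit entries to all honest workers.*

*(b) Let each honest worker $j$ hold $x_j\in\mathbb Z^d$ with $O(\Lambda)$-bit entries, and let $1\le\Gamma\le2^{O(\Lambda)}$ be given. The coordinator finds a linear subspace $V$, always of dimension $O(\alpha^{-2})$, with the following guarantee. If a vector $\mu$ and a set $G_0$ of at least $7h/8$ honest workers satisfy*

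$$\sum_{j\in G_0}(x_j-\mu)(x_j-\mu)^{\top}\preceq\Gamma I,\tag{1}$$

*then $\operatorname{dist}(\mu,V)^2\le C\Gamma/(\alpha^2h)$.*

Condition (1) is supplied by a dimension-free form of the barrier argument of [2], [11].

**Lemma 3.** *Let $e_1,\dots,e_h$ be i.i.d. with mean zero and covariance $\Sigma$. With probability at least $1-e^{-h/128}$, some set $G_0$ of at least $7h/8$ indices satisfies $\sum_{j\in G_0}e_je_j^\top\preceq32(\operatorname{tr}\Sigma+h\|\Sigma\|)I$.*

*Proof.* Assume $\Sigma\ne0$. Start with $A=0$ and $u=32\operatorname{tr}\Sigma$, and put $\beta=32\|\Sigma\|$. We maintain $A\prec uI$ and $\operatorname{tr}\big(\Sigma(uI-A)^{-1}\big)\le1/32$. For the next vector $e$, let $Y=((u+\beta)I-A)^{-1}$. Increase $u$ by $\beta$, and add $ee^\top$ to $A$ if

$$e^\top Ye+\frac{e^\top Y\Sigma Ye}{\beta\operatorname{tr}(\Sigma Y^2)}<1.\tag{2}$$

Increasing $u$ lowers the potential by at least $\beta\operatorname{tr}(\Sigma Y^2)$. By the Sherman–Morrison formula, adding $ee^\top$ raises it by $e^\top Y\Sigma Ye/(1-e^\top Ye)$, which is smaller under (2). Also $e^\top Ye<1$ under (2), so both invariants persist.

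The left side of (2) has conditional mean at most $1/32+1/32$. Each vector is therefore rejected with conditional probability at most $1/16$, and the Azuma–Hoeffding inequality completes the proof. ∎

### A. Scenario 1: $p$ is known

Assume $n\ge C\kappa\Lambda^3$. Let $R=1+\lceil\log_2N\rceil$ and $b_k=\lfloor n/(20k^2)\rfloor$, so that $b_k\ge C\kappa\Lambda$ for $k\le R$. A batch of $b$ samples is allotted its own time window of length $2b$. A worker that gets too few samples in a window uses zero as the result of that step. Three operations are used.

* **Clipping** replaces a model by $0$ if its norm exceeds $2\sqrt\kappa D$. Such a model has $\Delta>LD^2/2\ge\Delta(0)$, so clipping never increases $\Delta$. A clipped model has $\Delta\le5\kappa LD^2$. Hence negligible events contribute at most $\nu^2/(\lambda n)$ to its expected excess risk.
* **Publishing** clips the coordinator's model and rounds each coordinate, without bias, to an adjacent multiple of $\nu/(L\sqrt{dn})$. The result replaces the model and is delivered by Proposition 1(a). By smoothness, rounding adds at most $\nu^2/(\lambda n)$ to $\mathbb E\Delta$.
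* **Selection** from lists $Z_1,\dots,Z_R$ of models starts with $y_{R+1}=0$. For $k=R,\dots,1$, it obtains $y_k$ by $b_k$ fresh SGD steps from $0$ on the restriction of $F$ to $\operatorname{span}(Z_k\cup\{y_{k+1}\})$. It returns $y_1$, clipped.

Suppose that each list has at most $\ell\geq1$ models. The projected gradient noise in selection has variance at most $\min\{\sigma^2,(\ell+1)\nu^2\}$, and the exponential term of Lemma 1 is at most $\nu^2/(\lambda n)$. Summing the losses of steps $k,k-1,\dots,1$ gives, conditionally on the lists and for every $k$,

$$\mathbb E\Delta(y_1)\le\min_{z\in Z_k}\Delta(z)+\frac{Ck^3\min\{\sigma^2,\ell\nu^2\}}{\lambda n}.\tag{3}$$

The main steps are given in Algorithm 1. Step 3(d) is the variance-reduced update of streaming SVRG [12].

---

**Algorithm 1: Load-balanced Byzantine tolerant SGD when $p$ is known**

1. The seed chooses $R$ groups of $\lceil1/\alpha\rceil$ independent uniform coordinators.
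2. Each worker computes a local model by $b_1$ SGD steps from $0$.
3. Each coordinator takes its local model as $z$. All sessions then run in parallel on the same samples. For $k=R,\dots,1$:
   * (a) The coordinator publishes $z$. Each worker $j$ averages $b_k$ fresh gradients at $z$, divides by $\delta=\nu/\sqrt{dn}$, and rounds to the nearest integer vector $x_j$. If an entry exceeds $2^{C\Lambda}$ in magnitude, it sets $x_j=0$.
   * (b) The coordinator obtains $V$ from Proposition 1(b), with $\Gamma=65(\sigma^2+h\nu^2)/(b_k\delta^2)$.
   * (c) It draws two further averages $g_0,g_1$ of $b_k$ gradients at $z$. Let $\hat g$ be the projection of $g_1$ onto $V'=V+\operatorname{span}(g_0)$.
   * (d) It replaces $z$ by the output of $b_k$ SGD steps from $z$ on $\psi(w,\xi)=f(w,\xi)+\langle\hat g-\nabla f(z,\xi),w\rangle$.
4. Each coordinator publishes its final model.
5. Worker $i$ lets $Z_k$ be the models received from group $k$ and adds its own local model to $Z_1$. It outputs the result $w^i$ of selection.

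In each round of each session, and in step 4, a worker stops serving the session when it reaches the $\tilde O(d+N)$ load allowed by Proposition 1.

---

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge C\kappa\Lambda^3$. Under Algorithm 1, every honest worker $i$ has load $\tilde O(d+N)$ in every execution, and $\mathbb E\Delta(w^i)\le C\sigma^2/(\lambda n)$ for any number of Byzantine workers. If $|\mathcal B|\le p$, then also*

$$\mathbb E\Delta(w^i)\le\frac{C\mathcal E}{\lambda n},\qquad\text{where }\ \mathcal E=\frac1{\alpha^2}\Big(\frac{\sigma^2}{h}+\nu^2\Big).\tag{4}$$

*For fixed $\alpha$, each worker uses polynomially many arithmetic operations and gradient evaluations.*

*Proof.* There are $\tilde O(1)$ sessions and rounds, which gives the load. The windows have total length at most $2b_1+10\sum_kb_k\le n$. A window of length $2b$ has fewer than $b$ ticks with probability at most $e^{-b/4}$, which is negligible. Since outputs are clipped, we may analyze the run in which missing samples are supplied at the deadline.

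By Lemma 1, each local model has $\mathbb E\Delta\le C\sigma^2/(\lambda n)$. Thus (3) with $k=1$ proves the unconditional bound. Now let $|\mathcal B|\le p$, fix the seed, and consider an honest coordinator.

*Gradient error.* Condition on the past when $z$ is fixed in round $k$, and put $\mu=\nabla F(z)/\delta$. Apply Lemma 3 to the scaled batch errors of $h$ honest workers. Rounding moves each vector by at most $\sqrt d/2$, so (1) holds with the stated $\Gamma$. No vector in $G_0$ is reset to zero, because $\|\mu\|+\sqrt\Gamma\le2^{O(\Lambda)}$. Outside an event of probability at most $C/h$, Proposition 1 therefore gives

$$\operatorname{dist}(\nabla F(z),V)^2\le C\mathcal E/b_k.$$

On that event, use $\operatorname{dist}(\nabla F(z),V')\le\|g_0-\nabla F(z)\|$ and the independence of $g_0$. Since $g_1$ is independent of $V'$, the error $e=\hat g-\nabla F(z)$ satisfies

$$\mathbb E\|e\|^2\le\frac{C\mathcal E}{b_k}+\frac Ch\cdot\frac{\sigma^2}{b_k}+\frac{C\nu^2}{\alpha^2b_k}\le\frac{C\mathcal E}{b_k}.\tag{5}$$

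*One round.* Given $\hat g$, step 3(d) minimizes $\Psi=F+\langle e,\cdot\rangle$. At its minimizer $u^*$, convexity and smoothness of $f$ give

$$\varsigma^2\le\mathbb E\|\nabla f(u^*,\xi)-\nabla f(z,\xi)\|^2\le2L\Delta_\Psi(z).$$

By Lemma 1, the new model $z'$ has $\mathbb E\Delta_\Psi(z')\le\Delta_\Psi(z)/8$. For every $w$,

$$\Delta(w)\le\Delta_\Psi(w)+\|e\|\,\|w-w^*\|\le\Delta_\Psi(w)+\frac{\|e\|^2}\lambda+\frac{\Delta(w)}2.$$

Hence $\Delta\le2\Delta_\Psi+2\|e\|^2/\lambda$, and symmetrically $\Delta_\Psi\le2\Delta+2\|e\|^2/\lambda$. Together with (5) and the cost of publishing, this yields

$$\mathbb E\Delta(z')\le\tfrac12\mathbb E\Delta(z)+\frac{Ck^2\mathcal E}{\lambda n}.$$

Since $\sum_kk^22^{-k}<\infty$ and $2^{-R}\sigma^2\le\mathcal E$, the coordinator's final model has $\mathbb E\Delta\le C\mathcal E/(\lambda n)$.

*Selection.* Let $k^*$ be the first group containing an honest coordinator. It depends only on the seed, and $\Pr(k^*>k)\le e^{-k}$. Apply (3) with $k=k^*$ and $\ell\le3/\alpha$, and average over the seed. With probability at most $e^{-R}\le1/N$ there is no such group, and the unconditional bound is used instead. Delivery failures in step 4 are negligible. This proves (4). ∎

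**Remark 1.** If the noise is spread over many directions, so that $\sigma^2/\nu^2\ge h$, then for fixed $\alpha$ the bound (4) is $O(\sigma^2/(\lambda hn))$. This is the rate of SGD on the pooled honest data. The condition number does not appear in (4) and enters the load only through $\Lambda$.

### B. Scenario 2: $p$ is unknown

In this case the workers agree only on a parameter $\alpha_0\in[1/N,1]$, which determines their communication budget.

---

**Algorithm 2: Load-balanced Byzantine tolerant SGD when $p$ is unknown**

1. For $k=1,\dots,1+\lceil\log_2(1/\alpha_0)\rceil$, run Algorithm 1 with horizon $n/2$ and $p_k=N-\lceil2^{1-k}N\rceil$. The copies run in parallel on the same samples.
2. Worker $i$ lets $Z_k$ consist of its output from copy $k$, and leaves any further lists empty. In the remaining time it computes $w^i$ by selection.

---

**Theorem 2.** *Suppose that Assumption 1 holds and $n\ge C\kappa\Lambda^3$. Under Algorithm 2, every honest worker has load at most $(d+N)(2\Lambda/\alpha_0)^C$ and satisfies $\mathbb E\Delta(w^i)\le C\sigma^2/(\lambda n)$. Whenever $|\mathcal H|\ge\alpha_0N$, the bound (4) holds with the true values $h=|\mathcal H|$ and $\alpha=h/N$.*

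*Proof.* The adversary already knows all past samples, so sharing them among copies does not affect Theorem 1. The load bound follows by summation, and the unconditional risk bound follows from (3) with $k=1$. For $k=1+\lceil\log_2(1/\alpha)\rceil$, we have $h/2<N-p_k\le h$. Copy $k$ therefore satisfies (4). By (3), selection adds at most $Ck^3\nu^2/(\lambda n)$, and $k^3\le C\alpha^{-2}$. ∎

### C. Lower Bounds

Consider $f(w,\xi)=\frac\lambda2\|w\|^2-\langle\xi,w\rangle$ with $\xi\sim\mathcal N(\theta,\nu^2I_d)$ and $\|\theta\|_\infty\le\nu/(2\sqrt n)$. Here $\sigma^2=d\nu^2$ and $\Delta(w)=\|\lambda w-\theta\|^2/(2\lambda)$. Part (a) below uses standard arguments and is included to certify the rate in the present model.

**Theorem 3.** *Let $p\ge N/2$, and consider any algorithm on this family with $|\mathcal B|\le p$.*

*(a) For some $\theta$, attack and honest worker $i$, $\ \mathbb E\Delta(w^i)\ge(\sigma^2/h+\nu^2)/(160\lambda n)$.*

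*(b) Let $d\ge6$. If the algorithm guarantees $\mathbb E\Delta(w^i)\le\sigma^2/(80\lambda n)$ for every honest worker, then its worst-case honest load is at least $d/(24\alpha)$.*

*Proof.* Let $k$ coordinates of $\theta$ be independent and uniform on $\{\pm a\}$, and let the others be zero. If $\mathbb E\Delta(w^i)\le ka^2/(20\lambda)$, then the signs of $w^i$ err on at most a tenth of these coordinates on average. By Fano's inequality,

$$I(\theta;w^i)\ge0.36k\ \text{nats}.\tag{6}$$

The sample stream of one worker carries at most $nka^2/(2\nu^2)$ nats about $\theta$.

(a) Let $p$ Byzantine workers stay silent, and take $k=d$ and $a=\nu/(2\sqrt{hn})$. All honest streams together carry at most $d/8$ nats. Thus (6) fails, and the excess risk exceeds $\sigma^2/(80\lambda hn)$.

Next take $k=1$ and $a=\nu/(2\sqrt n)$. Fix disjoint sets $A_+,A_-$ of $h-1$ workers, neither containing $i$. They follow the algorithm on samples whose first coordinates have means $+a$ and $-a$, respectively. Worker $i$ and the set with the correct sign are honest, and all remaining workers are silent. Only the stream of $i$ depends on $\theta$, and it carries at most $1/8$ nat. Hence the excess risk exceeds $\nu^2/(80\lambda n)$. The larger of the two bounds proves (a).

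(b) Take $k=d$ and $a=\nu/(2\sqrt n)$, and fix a set $A$ of $h-1$ workers. Let all workers follow the algorithm, but suppress all messages between workers outside $A$. For each $i\notin A$, the workers in $A\cup\{i\}$ see a legal execution in which they are the honest set. Therefore (6) holds for all $p+1$ such workers.

The stream of $i$ supplies at most $d/8$ nats. The string $M_i$ of messages from $A$ to $i$ must then have entropy at least $d/3$ bits. Any random binary string $M$ has entropy at most $2\mathbb E|M|+1$, so $\mathbb E|M_i|\ge d/12$. Some member of $A$ thus sends at least $(p+1)d/(12h)\ge d/(24\alpha)$ bits in expectation. ∎

**Remark 2.** Confining the noise to $\lfloor\sigma^2/\nu^2\rfloor$ coordinates extends (a), up to a factor of two, to all pairs $\sigma,\nu$ in Assumption 1. Thus (4) is minimax for each fixed $\alpha\le1/2$. By (b), the load is then optimal up to polylogarithmic factors when $N\le d$. Some polynomial dependence of the load on $1/\alpha$ is also unavoidable.

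## V. The Aggregation Protocol

This section proves Proposition 1. The coordinator is honest throughout. Set

$$s=\lceil h/2\rceil,\quad\epsilon=\frac\alpha8,\quad T=\Big\lceil\frac{17}{\epsilon^2\alpha^2}\Big\rceil,\quad\gamma=\frac{\epsilon^2}{2T},\quad\tau=\frac\gamma8,\quad K=\lceil C\Lambda\tau^{-4}\rceil.$$

Roles are drawn with replacement, and a worker drawn several times plays each role separately. The coordinator tells each worker its roles and partners.

### A. Depositing a Row with Witnesses

The following procedure adapts information checking with a cut-and-choose audit [13]. Worker $j$ is assigned $K$ witnesses. Let $q=\tilde O(1)$ bound the number of later queries, and let $\ell=\lceil C\Lambda\rceil$.

1. Worker $j$ sends $x_j$ to its witnesses.
2. The coordinator privately gives each witness $qK$ blocks, each consisting of $2\ell$ pairs of independent keys. The witness returns the tags of its copy at these keys.
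3. The coordinator opens one uniformly chosen key from every pair to $j$ and all $K$ witnesses. Everyone reports a tag at every opened key. For a witness's own keys, its earlier report stands.
4. A witness whose reports differ anywhere from those of $j$ is *in conflict* with $j$ and is dropped for this row.

Two honest workers are never in conflict. The procedure costs the coordinator $\tilde O(1)$ bits and each other participant $\tilde O(d)$ bits.

**Lemma 4.** *Except with negligible probability, the following holds. If an honest witness $a^*$ with copy $y$ remains, then the coordinator can learn $\langle y,v\rangle$ exactly for $q$ adaptively chosen integer vectors $v$ that have $\tilde O(1)$-bit entries and are known to the honest witnesses. Each query costs $\tilde O(1)$ bits. If $j$ is honest, then $y=x_j$.*

*Proof.* By a union bound, $a^*$ may be fixed before step 3. Call a tag false if it differs from the tag of $y$. If at least $\ell$ pairs in a block contain a false tag, then the audit opens no false tag of that block with probability at most $2^{-\ell}$. When $a^*$ remains, every remaining witness agrees with it at all opened keys. Hence each block of each remaining witness has fewer than $\ell$ false tags among its $2\ell$ unopened keys.

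For a query, each remaining witness claims a value. To test a claim, the coordinator takes one unused block from every remaining witness. It runs Lemma 2 with the claimant on all unopened keys of these blocks, and believes the claim if more than $\ell$ tests pass in every block. The claim of $a^*$ is believed. A false claim fails on the block of $a^*$, whose tags are correct and whose keys are secret. A query uses at most $K$ blocks of each witness. ∎

### B. Matrix–Vector Products

Let $J$ be a set of rows, each of which retains an honest witness. Fix one such witness per row, and let $X$ be the matrix of their copies. The Byzantine rows of $X$ are arbitrary, but they are now fixed.

**Lemma 5.** *Proposition 1(a) holds. If each worker has $\tilde O(1)$ witness roles, then the coordinator can also compute $Xv$ and $X^\top u$ exactly for integer vectors with $\tilde O(1)$-bit entries. Each product has load $\tilde O(d+N)$, uses $O(\Lambda)$ queries per row, and fails with negligible probability.*

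*Proof.* We use a tree of committees, as in scalable leader election [14]. Take a balanced binary tree whose leaves are indexed by the workers, and assign $K$ uniform workers to each node. Except with negligible probability, every node has an honest member and every worker has $O(K)$ seats.

Suppose that a worker needs a vector $y$ held by at least one honest member of a set of $K$ senders. It first reads all $K$ versions. The coordinator then draws a fresh key $\rho$ and sends it $(\rho,\tilde y(\rho))$. The worker keeps a matching version, which is wrong with probability at most $Km/Q$. One key serves a whole level of the tree.

For delivery, the coordinator relays its vector in this way from the root to the leaves, and from leaf $j$ to worker $j$. It computes the tags itself. To obtain $Xv$, it delivers $v$ and applies Lemma 4 to each row.

To obtain $X^\top u$, it tells $u_j$ to the witnesses of row $j$, who relay $u_jX_j$ to leaf $j$. Leaves outside $J$ hold zero. Each inner node receives and adds the vectors of its children, and the root relays the total to the coordinator. The tags needed at one level are partial sums of the numbers $u_j(X\chi_\rho)_j$. The single product $X\chi_\rho$ supplies all of them.

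Each worker handles $\tilde O(1)$ vectors, and the coordinator additionally handles $\tilde O(N)$ numbers. ∎

### C. Choosing the Witnesses

A Byzantine row can provoke conflicts with all its honest witnesses. On the other hand, an honest row can be in conflict with most of its witnesses. The two cases are separated by drawing witnesses from groups with few past conflicts. Recording conflicts is the idea of dispute control [15] and trust graphs [16]. Here, only $\tilde O(N)$ pairs are ever examined.

An *attempt* on a *pool* $S$ of $s$ workers draws $K$ uniform witnesses from $S$ for each $j\in S$ and runs the deposit procedure. Let $B_{ja}$ be the number of times $a$ is drawn for $j$, divided by $K$. Define $A_{ja}$ in the same way, counting only conflicts. A row is *accepted* if it has fewer than $\epsilon K$ conflicts. If at most $\epsilon s$ rows are not accepted, the pool and its members are *retired*, and the deposits are kept. Otherwise the attempt *fails*.

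The coordinator repeatedly attempts a pool $S$ of unretired workers that satisfies

$$\mathbf 1_S^\top A_t\mathbf 1_S\le\gamma s\quad\text{for every earlier failed attempt }t.\tag{7}$$

It stops when its search finds no such pool, or after $T+2/\alpha$ attempts.

**Lemma 6.** *Except with negligible probability, the following statements hold.*

*(a) Fewer than $T$ attempts fail.*

*(b) A search that takes polynomial time for fixed $\alpha$ finds a pool satisfying (7) whenever at least $s$ honest workers are unretired.*

*(c) Some retired pool has at least $\alpha s/4$ accepted rows from $G_0$, and each of its accepted rows retains an honest witness.*

*Proof.* (a) Condition on the pool $S$ of an attempt. For $\Omega\subseteq S^2$, the number of drawn pairs in $\Omega$ has mean $K|\Omega|/s$. By Hoeffding's inequality, it exceeds this mean by more than $\epsilon^2sK/4$ with probability at most $e^{-\epsilon^4sK/8}$. There are at most $2^{NT}$ sets of the form $S^2\setminus\bigcup_{t\le T}U_t^2$, where the $U_t$ are sets of workers. By the choice of $K$, we may assume that none of them has such an excess.

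Suppose that $S_1,\dots,S_T$ fail in this order. The sets $\Omega_t=S_t^2\setminus\bigcup_{t<t'\le T}S_{t'}^2$ are disjoint. Attempt $t$ has more than $\epsilon^2sK$ conflicts. By (7), at most $T\gamma sK=\epsilon^2sK/2$ of them lie in later pools. Hence $|\Omega_t|\ge\epsilon^2s^2/4$. Summing gives $T\le4N^2/(\epsilon^2s^2)\le16/(\epsilon^2\alpha^2)$, a contradiction.

(b) The matrix $B-\mathbf 1_S\mathbf 1_S^\top/s$ is a sum of independent centered matrices of norm at most $1/K$, with variance parameter at most $1/K$. The matrix Bernstein inequality [17] bounds the probability that its norm exceeds $x\le1$ by $2se^{-3Kx^2/8}$. We may therefore assume that its norm is at most $\tau^2/4$. In particular, $\|A\|\le\|B\|\le2$.

We first bound the number $k$ of singular values of $A$ above $\tau$, in the manner of the threshold-rank argument of [18]. Arrange the corresponding left and right singular vectors as the columns of two matrices, with rows $u_i,v_j\in\mathbb R^k$. Put $\hat u_i=u_i\otimes u_i/\|u_i\|$, with $\hat u_i=0$ if $u_i=0$, and define $\hat v_j$ likewise. Since $0\le A\le B$ entrywise, Cauchy–Schwarz gives

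$$(k\tau)^2\le\Big(\sum_{i,j}B_{ij}|\langle u_i,v_j\rangle|\Big)^2\le\Big(\sum_{i,j}B_{ij}\|u_i\|\|v_j\|\Big)\Big(\sum_{i,j}B_{ij}\langle\hat u_i,\hat v_j\rangle\Big).$$

The first factor is at most $2k$. The second is at most

$$\frac1s\sum_{i,j\in S}|\langle u_i,v_j\rangle|+\frac{k\tau^2}4\le\sqrt k+\frac{k\tau^2}4,$$

because $\sum_{i,j}\langle u_i,v_j\rangle^2=k$. It follows that $k\le16\tau^{-4}$.

Let $W$ be the span of these left and right singular vectors over all failed attempts, and let $\Pi_W$ project onto it. Its dimension $k_0$ is at most $32T\tau^{-4}$. Let $S^*$ be a set of $s$ unretired honest workers, so that $\mathbf 1_{S^*}^\top A_t\mathbf 1_{S^*}=0$. Suppose that $e=\mathbf 1_S-\mathbf 1_{S^*}$ satisfies $\|\Pi_We\|\le\tau\sqrt s$. Then $\|A_te\|$ and $\|A_t^\top e\|$ are at most $4\tau\sqrt s$, and

$$\mathbf 1_S^\top A_t\mathbf 1_S=\mathbf 1_S^\top A_te+e^\top A_t\mathbf 1_{S^*}\le8\tau s=\gamma s.$$

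To find such an $S$, cover the ball of radius $\sqrt s$ in $W$ by cubes of diameter $\tau\sqrt s/2$. Their number is bounded in terms of $\alpha$. For each cube, consider the vectors $x\in[0,1]^N$ supported on unretired workers, with sum $s$ and with $\Pi_Wx$ in the cube. If this polytope is nonempty, compute a vertex. It has at most $k_0+1$ fractional entries. Round them while preserving the sum, and test (7).

Rounding moves the vertex by at most $\sqrt{k_0+1}$. The cube containing $\Pi_W\mathbf 1_{S^*}$ therefore succeeds when $s\ge4(k_0+1)/\tau^2$. For smaller $s$, the number $N\le2s/\alpha$ is bounded in terms of $\alpha$, and exhaustive search suffices.

(c) At most $N/s\le2/\alpha$ pools are retired. By (a) and (b), the process ends with fewer than $s$, and hence fewer than $h/2$, honest workers unretired. The retired pools thus contain at least $3h/8$ members of $G_0$, and one pool contains at least $3\alpha s/8=3\epsilon s$. At least $2\epsilon s=\alpha s/4$ of these rows are accepted.

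By a Chernoff bound, in every attempted pool with at least $3\epsilon s$ honest members, every row draws at least $\epsilon K$ honest witnesses. An accepted row drops fewer witnesses than that. ∎

A Chernoff bound also shows that each worker has at most $2K$ witness roles per attempt, except with negligible probability. All attempts together therefore have load $\tilde O(d+N)$.

### D. Finding the Subspace

The last component combines the subspace filter of [3] with a trace-power potential of the kind used in [19].

**Lemma 7.** *Let $X$ have at most $s$ integer rows $x_j$ with $O(\Lambda)$-bit entries. Suppose that a set $G$ of at least $\alpha s/4$ rows satisfies (1) in place of $G_0$. Using $\tilde O(1)$ of the products in Lemma 5, one can find a subspace $V$ of dimension $O(1/\alpha)$ with $\operatorname{dist}(\mu,V)^2\le C\Gamma/(\alpha^2s)$, except with negligible probability.*

*Proof.* For weights $a_j\in[0,1]$ and an orthogonal projection $\Pi$, write $y_j=\Pi x_j$, $M=\sum_ja_jy_jy_j^\top$ and $a_G=\sum_{j\in G}a_j$. Let $\bar y$ be the weighted mean over $G$. The matrix $\sum_{j\in G}a_jy_jy_j^\top$ is the sum of the rank-one matrix $a_G\bar y\bar y^\top\preceq M$ and a centered part, which is at most $\Gamma I$ by (1). Hence, for every $P\succeq0$,

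$$\sum_{j\in G}a_jy_j^\top Py_j\le\|P^{1/2}MP^{1/2}\|+\Gamma\operatorname{tr}P.\tag{8}$$

Applying (1) in the direction of $\Pi\mu$ also gives

$$a_G\|\Pi\mu\|^2\le2\|M\|+2\Gamma.\tag{9}$$

Given scores $t_j\ge0$, a *filter step* multiplies each positive weight by $1-t_j/t_{\max}$, where the maximum is over rows of positive weight. It sets at least one more weight to zero. Call the step *safe* if $\sum_{j\in G}a_jt_j\le(\alpha/8)\sum_ja_jt_j$. Starting from unit weights, safe steps remove at most $\alpha s/8$ weight from $G$ in total. They therefore keep $a_G\ge\alpha s/8$.

*Stage 1.* Let $\eta=\alpha/64$, and let $r=O(\Lambda)$ be odd with $d^{1/r}\le2$. Start with unit weights and $U=\{0\}$. Let $\Pi$ project onto $U^\perp$, and put $\phi=\operatorname{tr}M^r$. Each iteration computes two estimates, both valid except with negligible probability.

* From a Gaussian start, $O(r\Lambda)$ steps of the power method [20] give a unit vector $u\in U^\perp$ with $\omega:=u^\top Mu\ge(1-\frac1{4r})\|M\|$. In particular, $\omega^r\ge\|M\|^r/2$. If $M=0$, take $\omega=0$.
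* Let $t_j$ be the average of $\langle y_j,M^{(r-1)/2}g\rangle^2$ over $O(\Lambda)$ standard Gaussian vectors $g$. By chi-square concentration, $t_j=(1\pm\frac15)\,y_j^\top M^{r-1}y_j$. Thus $\hat\phi:=\sum_ja_jt_j=(1\pm\frac15)\phi$.

If $\omega\le2\Gamma/\eta$, the stage ends. Otherwise there are two cases.

If $\omega^r\ge\eta\hat\phi$, add $u$ to $U$, and let $M'$ be the new matrix. Jensen's inequality, in a basis consisting of $u$ and eigenvectors of $M'$, gives $\operatorname{tr}(M')^r\le\phi-\omega^r\le(1-4\eta/5)\phi$.

If $\omega^r<\eta\hat\phi$, keep the scores fixed and filter until $\sum_ja_jt_j\le\hat\phi/2$. Let $M$ continue to denote the matrix before filtering, which dominates all later ones. Hölder's inequality gives $\operatorname{tr}M^{r-1}\le2\phi/\|M\|\le\eta\phi/\Gamma$. Then (8) with $P=M^{r-1}$ shows that, at every step,

$$\sum_{j\in G}a_jt_j\le\tfrac65\big(2\eta\hat\phi+\tfrac54\eta\hat\phi\big)=3.9\,\eta\hat\phi<\frac\alpha8\cdot\frac{\hat\phi}2.$$

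All these steps are safe. The resulting matrix satisfies $M'\preceq M$, so Jensen's inequality in its eigenbasis gives

$$\operatorname{tr}(M')^r\le\operatorname{tr}(M^{r-1}M')\le\tfrac54\cdot\tfrac12\hat\phi\le\tfrac34\phi.$$

Initially $\phi\le2^{O(r\Lambda)}$, and $\phi\ge1$ as long as the stage continues. There are thus $O(r\Lambda/\eta)=\tilde O(1)$ iterations, and $\dim U=\tilde O(1)$. At the end $\|M\|\le4\Gamma/\eta$, so (9) gives $\operatorname{dist}(\mu,U)^2\le C\Gamma/(\alpha^2s)$.

*Stage 2.* Obtain the projections of all rows onto $U$, using $\dim U$ products. The rest is local. Reset the weights to one, let $\Pi$ project onto $U$, and put $k=\lceil16/\alpha\rceil$. While $M$ has $k$ orthonormal eigenvectors $u_i$ with eigenvalues $\omega_i>16\Gamma/\alpha$, make a filter step with $t_j=y_j^\top Py_j$, where $P=\sum_{i\le k}u_iu_i^\top/\omega_i$.

The total weighted score is $k$. By (8), the part from $G$ is at most $1+k\alpha/16\le k\alpha/8$, so the step is safe. After at most $s$ steps, fewer than $k$ eigenvalues exceed the threshold. Let $V\subseteq U$ be the span of their eigenvectors. Applying (9) to the projection onto $U\cap V^\perp$, and adding the error of Stage 1, proves the bound.

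*Precision.* Each vector needed in an iteration comes from a vector of norm $2^{O(\Lambda)}$ through $\tilde O(1)$ linear maps of norm $2^{O(\Lambda)}$. For any prescribed $b=\tilde O(1)$, rounding each query to $\tilde O(1)$ bits and scaling it to an integer vector therefore gives additive error at most $2^{-b}$. These errors do not accumulate across iterations, since $M$ is defined by the stored weights and subspace.

If $\|M\|<1$, any unit vector $u$ ends Stage 1. Otherwise $\phi\ge1$, and the unnormalized power iterate has norm at least $2^{-O(\Lambda)}$ except with negligible probability. A sufficiently large $b=\tilde O(1)$ then puts the errors in $u$, $\omega$ and $t_j$ within the slack of the safety and progress bounds above. In Stage 2, the errors in the projected rows are absorbed by doubling $\Gamma$. ∎

*Proof of Proposition 1.* Part (a) is in Lemma 5. For (b), the coordinator runs the attempts of Section V-C and applies Lemma 7 to the accepted rows of each retired pool. The number $q$ is chosen to cover all the queries this requires. If a query goes unanswered or a stated resource bound is exceeded, the zero subspace is used for that pool.

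The output is the sum of at most $2/\alpha$ subspaces of dimension $O(1/\alpha)$. For the pool in Lemma 6(c), Lemma 5 gives exact products with one fixed matrix, which contains at least $\alpha s/4$ rows from $G_0$. Lemma 7 and $s\ge h/2$ give the claimed distance. The coordinator does not need to know which pool this is. ∎

## VI. Related Works

The closest formulation is that of [1]. Its first theorem assumes that accepted models are small perturbations of the requester's model, and gives convergence to a ball. Unrolling its one-step recursion gives each worker the residual of local SGD plus an attack term; the printed bound on the sum over workers omits a factor $N-p$. Its second theorem has no sampling-noise term, because its proof treats the sampled gradient as vanishing at $w^*$. Theorems 1 and 2 above allow arbitrary attacks and noise at the optimum. They also replace $\Theta(Nd)$ numbers per update by $\tilde O(d+N)$ bits per run.

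With a trusted server, near-optimal rates under an honest majority were obtained in [21], and [22], [23] use clean server data to tolerate a Byzantine majority. The semi-verified model is due to [2]. Building on the filter of [3], Liu et al. [4] use trusted data only in a small subspace, an idea that step 3(c) also uses. In the present notation, their gradient estimate has mean squared error $O(\nu^2(1+d/h)/(\alpha n))$, up to a rapidly decaying term. Its dependence on $\alpha$ is better than that of (4) by one power, but their server reads $N$ vectors in every iteration. The advance here is that, for every fixed $\alpha$, the minimax rate is attained without any machine carrying that load.

Among scalable methods, [5] pulls models from a few random peers and requires an honest majority. Its noise term improves with the number of sampled peers rather than with $N$. The protocol of [6] computes a private coordinate-wise median on a committee tree, with per-party cost polylogarithmic in $N$, for fewer than $N/4$ attackers. The all-reduce scheme of [7] also assumes an honest majority and relies on recomputing other workers' gradients. For a dishonest majority, [24] studies communication-efficient secure computation, but allows the honest parties to abort. The algorithms above always produce a model, although they offer neither privacy nor agreement on a common model. To the best of our knowledge, no earlier method combines the minimax rate, a Byzantine majority and a load of polylogarithmically many vectors.

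## VII. Conclusions and Future Works

For any fixed honest fraction $\alpha\le1/2$, each honest worker can attain the minimax excess risk while exchanging nearly the minimum possible number of bits, provided that $N\le d$. The result is theoretical. The powers of $\Lambda$ and $1/\alpha$ in the load are large, the pool search is exponential in a power of $1/\alpha$, and no experiments are reported. Finding the optimal dependence on $\alpha$, and removing the private links or the public seed, remain open.

## References

[1] R. Jin, X. He, and H. Dai, "Distributed Byzantine tolerant stochastic gradient descent in the era of big data," arXiv:1902.10336, 2019.

[2] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[3] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian, "List-decodable mean estimation in nearly-PCA time," arXiv:2011.09973, 2020.

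[4] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao, "High dimensional distributed gradient descent with arbitrary number of Byzantine attackers," arXiv:2307.13352.

[5] A. El Mrini, S. Farhadkhani, and R. Guerraoui, "Robust and efficient collaborative learning," arXiv:2510.08311, 2025.

[6] O. Touat, C. Sabater, M. Maouche, and S. Ben Mokhtar, "Giskard: Byzantine robust and private aggregation for large-scale decentralized learning," arXiv:2606.19129, 2026.

[7] E. Gorbunov, A. Borzunov, M. Diskin, and M. Ryabinin, "Secure distributed training at scale," *ICML*, 2022.

[8] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[9] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, 1992.

[10] G. Cormode, J. Thaler, and K. Yi, "Verifying computations with streaming interactive proofs," *Proc. VLDB Endowment*, 2011.

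[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[12] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," *COLT*, 2015.

[13] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," *STOC*, 1989.

[14] V. King, J. Saia, V. Sanwalani, and E. Vee, "Scalable leader election," *SODA*, 2006.

[15] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," *TCC*, 2006.

[16] J. Wan, H. Xiao, E. Shi, and S. Devadas, "Expected constant round Byzantine broadcast under dishonest majority," *TCC*, 2020.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[18] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

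[19] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas, "Streaming algorithms for high-dimensional robust statistics," *ICML*, 2022.

[20] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, 1992.

[21] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," *NeurIPS*, 2018.

[22] X. Cao and L. Lai, "Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers," *IEEE Trans. Signal Process.*, 2019.

[23] C. Xie, O. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," *ICML*, 2019.

[24] J. Bartusek, T. Bergamaschi, S. Khoury, S. Mutreja, and O. Paradise, "On the communication complexity of secure multi-party computation with aborts," arXiv:2406.06914, 2024.
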